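\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Sizes of Projected Pattern Lattices,\\ Boolean Row Spaces and Finite Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In formal concept analysis, projections are used to make the lattice of a pattern structure smaller. An o-projection may achieve this at the price of additional attributes. We ask which lattice sizes can be reached without paying this price, starting from the Boolean pattern structure with $n$ objects and $n$ attributes. These sizes are the row space cardinalities of $n\times n$ Boolean matrices. We prove that both their number and the first missing size are
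$2^{\,n-(1/4+o(1))(\log_2 n)^2/\log_2\log_2 n}$ as $n\to\infty$.
For meet-preserving projections the sizes are the numbers of open sets of topologies on at most $n$ points, and the same formula holds with $1/2$ in place of $1/4$.
\end{abstract}

\section{Introduction}

Pattern structures bring data such as graphs and sequences within the reach of formal concept analysis (FCA)~\cite{GW,GK}. Their lattices are often too large, and projections serve to shrink them. Buzmakov, Kuznetsov and Napoli~\cite{BKN} observed that a projection need not preserve the meet of descriptions, and introduced \emph{o-projections}, for which this is not required. They also found a cost. In one of their examples, going from eight concepts to seven raises the number of attributes in the representation context from three to four.

\textit{Which lattice sizes can a projection reach without adding attributes, and how much is gained by giving up the preservation of meets?} We study this for the Boolean pattern structure $\PS_n$, of which that example is the case $n=3$. Let $S_n$ be the set of sizes reached by o-projections with at most $n$ attributes, and let $T_n$ be the set of sizes reached by meet-preserving projections. Write $\gap(S)$ for the least positive integer outside a set $S$. All logarithms are binary.

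Both sets have a long history under other names. The set $S_n$ consists of the row space cardinalities of $n\times n$ Boolean matrices, or equivalently of the numbers of concepts of $n\times n$ contexts. Konieczny~\cite{Kon} found its members above $2^{n-1}$ and conjectured that it contains every smaller positive integer. Li and Zhang~\cite{LZ} refuted this, and Hong~\cite{Hong} found further gaps. \v{Z}ivkovi\'c~\cite{Ziv} proved $\gap(S_n)=\Omega(336^{n/11})$, where $336^{1/11}\approx1.697$. The description of $S_n$ is singled out as a hard problem in~\cite{HMSW}.

The set $T_n$ consists of the numbers of open sets of topologies on at most $n$ points. Its largest members were found by Stanley~\cite{Sta}. Ragnarsson and Tenner~\cite{RT} obtained $N$ open sets with $\frac43\log N+O(1)$ points, which gives $\gap(T_n)=\Omega(2^{3n/4})$. We know of no better exponential rate for either problem.

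In this paper we determine both rates, together with the next term of the exponent and its constant. With
\[
\lambda(n)=\frac{(\log n)^2}{\log\log n},
\]
we show that, as $n\to\infty$,
\[
\gap(S_n),\ |S_n|=2^{\,n-(1/4+o(1))\lambda(n)},\qquad
\gap(T_n),\ |T_n|=2^{\,n-(1/2+o(1))\lambda(n)} .
\]
So every size up to $2^{n-o(n)}$ can be reached, and yet the reachable sizes form a superpolynomially small fraction of $1,\dots,2^n$. Giving up the preservation of meets asymptotically halves the loss in the exponent.

The two halves of the proof follow the same scheme. To prescribe the binary digits of the size that lie between $\ell/\log n$ and $\ell$ places from the top, one needs about $\log\ell$ special objects or attributes, and this many suffice. Over all scales $\ell$ this adds up to $\lambda(n)/2$. An o-projection can divide this cost between objects and attributes, whereas a topology cannot.

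Section~\ref{s:ps} gives the definitions and states the main theorem. Section~\ref{s:con} constructs lattices of a prescribed size, with an application to monotone formulas. Section~\ref{s:up} proves the matching upper bounds, and Section~\ref{s:end} closes with open questions.

\section{Pattern Structures and Their Projections}\label{s:ps}

A finite \emph{pattern structure} $\PS=(G,(D,\sqcap),\delta)$ consists of a set $G$ of objects, a finite lattice $D$ of descriptions with meet $\sqcap$ and order $\sqsubseteq$, and a map $\delta:G\to D$. For $A\subseteq G$ let $A^\diamond$ be the meet of the $\delta(g)$ with $g\in A$. For $x\in D$ let $x^\diamond=\{g\mid x\sqsubseteq\delta(g)\}$. A \emph{concept} is a pair $(A,x)$ with $A^\diamond=x$ and $x^\diamond=A$, and $x$ is its \emph{intent}. The attributes of a \emph{representation context} are descriptions that generate all intents by joins. Such a context has the same concept lattice as $\PS$, up to isomorphism~\cite{GK}.

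\begin{definition}[\cite{GK,BKN}]
A projection is a monotone idempotent map $\psi:D\to D$ with $\psi(x)\sqsubseteq x$. The o-projected pattern structure $\psi(\PS)$ has objects $G$, descriptions $\psi(D)$, meet $\psi(x\sqcap y)$ and description map $\psi\circ\delta$.
\end{definition}

We call $\psi$ \emph{meet-preserving} if $\psi(x\sqcap y)=\psi(x)\sqcap\psi(y)$ for all $x,y\in D$.

\subsection{Running Example}

Let $[n]=\{1,\dots,n\}$. The \emph{Boolean pattern structure} $\PS_n$ has objects $[n]$, descriptions $D=(2^{[n]},\cap)$ and $\delta(g)=[n]\setminus\{g\}$. It has $2^n$ concepts and a representation context with $n$ attributes. By~\cite[Theorem~3]{BKN}, the images $\psi(D)$ of its projections are exactly the union-closed families that contain $\emptyset$.

In $\psi(\PS_n)$ we have $x^\diamond=[n]\setminus x$ for every $x\in\psi(D)$. Hence every member of $\psi(D)$ is an intent, and there are $|\psi(D)|$ concepts. The least number of attributes is the least number of sets that generate $\psi(D)$ by unions.

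\begin{example}[{cf.~\cite[Example~4]{BKN}}]\label{e:run}
A projection of $\PS_3$ with seven concepts must discard a singleton, say $\{1\}$. It then needs the four attributes $\{2\},\{3\},\{1,2\},\{1,3\}$. So seven concepts cannot be obtained with three attributes.
\end{example}

\subsection{Reachable Sizes}

\begin{definition}
The set $S_n$ consists of the numbers of concepts of those $\psi(\PS_n)$ that have a representation context with at most $n$ attributes. The set $T_n$ consists of the numbers of concepts of those $\psi(\PS_n)$ for which $\psi$ is meet-preserving.
\end{definition}

The \emph{row space} of a Boolean matrix is the family of all unions of its rows, including the empty union.

\begin{proposition}
The set $S_n$ is the set of row space cardinalities of $n\times n$ Boolean matrices. The set $T_n$ is the set of numbers of open sets of topologies on at most $n$ points. Moreover, $T_n\subseteq S_n$, and both sets grow with $n$.
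\end{proposition}
\begin{proof}
The first claim restates the description of attributes above. If $\psi$ is meet-preserving, then $\psi(D)$ is closed under intersection. Conversely, if $\psi(D)$ is closed under intersection, then $\psi(x)\cap\psi(y)$ is a fixed subset of $x\cap y$ containing $\psi(x\cap y)$, so the two are equal. Thus $\psi$ is meet-preserving exactly when $\psi(D)$ is a topology on $\psi([n])$. A finite topology is generated by the minimal neighbourhoods of its points, so $T_n\subseteq S_n$. Finally, a matrix can be padded with zeros.
\end{proof}

\begin{theorem}\label{t:main}
As $n\to\infty$,
\begin{enumerate}
\item both $\gap(S_n)$ and $|S_n|$ equal $2^{\,n-(1/4+o(1))\lambda(n)}$;
\item both $\gap(T_n)$ and $|T_n|$ equal $2^{\,n-(1/2+o(1))\lambda(n)}$.
\end{enumerate}
\end{theorem}

Since $\gap(S)\le|S|+1$, it suffices to bound the first gap from below and the cardinality from above.

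\subsection{Counting Concepts in a Graph}

We view a Boolean matrix as a bipartite graph $H$, with rows on the left and columns on the right. Let $c(H)$ be the number of distinct unions of neighbourhoods of left vertices. The complements of these unions are the right parts of the maximal independent sets. So $c(H)$ is also the number of maximal independent sets of $H$, that is, the number of concepts of the complementary context.

Write $\Gamma[v]$ for the set formed by $v$ and its neighbours. Clearly $c(H)\le2^s$ if one side of $H$ has $s$ vertices. Also
\begin{equation}\label{eq:branch}
c(H-v)\le c(H)\le c(H-v)+c(H-\Gamma[v]).
\end{equation}
The first inequality holds because maximal independent sets of $H-v$ extend to distinct ones of $H$. The second follows by asking whether a maximal independent set contains $v$.

Suppose that both sides have $n$ vertices and that every vertex of a set $X$ has degree at least $\ell$. Deleting the vertices of $X$ one by one gives
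\begin{equation}\label{eq:delete}
0\le c(H)-c(H-X)\le|X|\,2^{n-\ell}.
\end{equation}

\section{Projections with a Prescribed Number of Concepts}\label{s:con}

\subsection{Intersection Sums}

Let $\F=(F_i)_{i\in W}$ be a family of subsets of a finite set $V$, with repetitions allowed. For $I\subseteq W$ put $F_I=\bigcap_{i\in I}F_i$, where $F_\emptyset=V$.

\begin{definition}
For $\sigma\in\{+1,-1\}$ the intersection sum of $\F$ is
\[
P_\sigma(\F)=\sum_{I\subseteq W}\sigma^{|I|}\,2^{|F_I|}.
\]
We write $u(\F)$ for the number of sets contained in at least one $F_i$.
\end{definition}

By inclusion--exclusion, $u(\F)=2^{|V|}-P_{-1}(\F)$. The problem of prescribing $u(\F)$ with few sets was studied by Chandran, Gajjala and Meel~\cite{CGM}. We also have to keep $V$ small.

The sum $P_{+1}(\F)$ counts the down-sets of the poset on the disjoint union $V\cup W$ in which $v<i$ exactly when $v\notin F_i$. The down-sets of a poset form a topology, so this sum leads to members of $T_n$. The next lemma leads from values of $u$ to members of $S_n$. For a single family it is an instance of Day's doubling construction~\cite{Day}.

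\begin{lemma}\label{l:sum}
Let $\F_1,\dots,\F_r$ be families of subsets of a $k$-element set $V$, and let $0\le p\le r$. There is a bipartite graph $H$ with
\[
c(H)=2^k+u(\F_1)+\dots+u(\F_r)
\]
that has at most $k+r+\sum_{j\le p}|\F_j|$ left vertices and at most $k+r+\sum_{j>p}|\F_j|$ right vertices.
\end{lemma}
\begin{proof}
Take a left and a right copy of each $v\in V$ and join them by an edge. For each member $F$ of $\F_j$ add a \emph{set vertex} of level $j$, on the left if $j\le p$ and on the right otherwise. Join it to the copies of the elements of $V\setminus F$ on the opposite side. For each $j$ add one \emph{marker} of level $j$, on the right if $j\le p$ and on the left otherwise. Finally, join a left vertex of level $i$ to a right vertex of level $j$ whenever $i\le j$.

A maximal independent set contains a copy of each $v\in V$. Otherwise it would contain a neighbour of each of the two copies, hence a left and a right set vertex, and these are adjacent.

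Fix the set $X$ of elements whose right copy is chosen. A left set vertex $F$ remains available exactly when $X\subseteq F$, and a right one exactly when $V\setminus X\subseteq F$. The number of maximal independent sets with this $X$ is $c(H_X)$, where $H_X$ is induced by the markers and the available set vertices.

The left neighbourhoods in $H_X$ are nested, and a nonempty one is determined by its least level. A level $j\le p$ has a right marker, so it occurs as a least level exactly when it has an available set vertex. A level $j>p$ has a left marker, and the same conclusion holds. Thus $c(H_X)$ is one plus the number of levels with an available set vertex. Summing over $X$ gives the formula.
\end{proof}

\begin{example}
For $V=\{1,2\}$ and $\F=(\{1\},\{2\})$ we have $P_{+1}=9$, $P_{-1}=1$ and $u=3$. With $p=r=1$ the construction gives four rows, three columns and $4+3=7$ concepts, as in Example~\ref{e:run}.
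\end{example}

\subsection{Addresses}

We need many intersections of prescribed sizes, such that no index set contains another. We use the idea of Berger's code~\cite{Ber}, which appends to a word a record of its weight. For $M\ge1$ put
\[
\rho(M)=m+4t,\qquad\text{where } m=\lceil\log(M+1)\rceil,\quad t=\lceil\log(m+1)\rceil .
\]

\begin{lemma}\label{l:addr}
There are subsets $(E_a)_{a\in A}$ of $[M]$ with $|A|\le\rho(M)$, and nonempty, pairwise incomparable sets $\alpha_0,\dots,\alpha_{M-1}\subseteq A$, such that
\[
|E_{\alpha_x}|=x\qquad\text{and}\qquad |E_\alpha|>x\ \text{ for every }\alpha\subsetneq\alpha_x .
\]
Here $E_\alpha=\bigcap_{a\in\alpha}E_a$ and $E_\emptyset=[M]$.
\end{lemma}
\begin{proof}
Any single value $x<M$ can be served by a new set $E_a$ of size $x$, with $\alpha_x=\{a\}$. This settles the case $M\le2t$.

Otherwise, choose at most $m$ positive integers with sum $M-2t$ such that every integer from $0$ to $M-2t$ is a subset sum. Consecutive powers of two followed by a remainder will do. Partition $[M]$ into main blocks of these sizes and $2t$ singleton blocks, the latter arranged in $t$ pairs. Let the sets $E_a$ be the complements of the blocks.

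For $t\le x\le M-t$ choose a set $J$ of main blocks of total size $M-t-x$. Form $\alpha_x$ by adding to $J$ one block from each pair, according to the $t$ binary digits of $|J|$. The blocks are disjoint and nonempty, so the conditions on sizes hold. If $\alpha_x\subseteq\alpha_y$, then both record the same value of $|J|$, and hence they are equal. Serve the remaining $2t-1$ values of $x$ one by one.
\end{proof}

\subsection{Prescribing the Binary Digits}

The construction runs in stages. In each stage, one element of $V$ controls a whole block of binary digits. The controlling elements of a stage then serve as the ground set for the addresses of the next stage.

\begin{proposition}\label{p:digits}
Let $q\ge4$, $R\ge2$ and $h\ge1$ be integers. Put
\[
b=2q,\qquad R_j=\lceil R/q^j\rceil,\qquad w_j=\rho(R_{j-1})+2b+1,
\]
and suppose that $R_{h-1}\ge2$. For each $\sigma\in\{+1,-1\}$ and each integer $N$ there is a family $\F$ of at most $w_1+\dots+w_h$ subsets of a set $V$ with $|V|=bR+2bh$ such that
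\[
P_\sigma(\F)\equiv N\pmod{2^{\,b(R-R_h)}}.
\]
Moreover, $P_{+1}(\F)\le(h+1)\,2^{|V|+O(w_1\log w_1)}$, with an absolute implied constant.
\end{proposition}
\begin{proof}
\begin{enumerate}
\item \emph{The ground set.}
For $1\le j\le h$ we have $R_j\le R_{j-1}/2$. Put $M_j=R_{j-1}-R_j$. Let $V$ be the disjoint union of sets $Y_1,\dots,Y_{h+1}$ and $Z_1,\dots,Z_h$, chosen as follows. For $j\le h$, the set $Y_j$ consists of $M_j$ bundles of $b$ elements each. The set $Y_{h+1}$ has $bR_h$ elements. Each $Z_j$ is a copy of $\{z_1,\dots,z_b,t_0,\dots,t_{b-1}\}$.

Since $|Y_{j+1}|\ge qR_j\ge M_j$, we can choose distinct elements $s_{j,x}\in Y_{j+1}$ for $0\le x<M_j$. We call them the \emph{switches} of stage $j$.

\item \emph{The family.}
Stage $j$ has its own index set $A_j\cup B_j$. The set $A_j$, together with its $E_a$ and $\alpha_x$, comes from Lemma~\ref{l:addr} with $M=M_j$. The set $B_j$ is a copy of
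\[
\{*\}\cup\{(r,e)\mid 0\le r<b,\ e\in\{0,1\}\}.
\]
Each switch $s$ of stage $j$ has a \emph{setting} $(e_0,\dots,e_{b-1})\in\{0,1\}^b$, which selects
\[
\beta(s)=\{*\}\cup\{(r,e_r)\mid0\le r<b\}\subseteq B_j.
\]
Every set of stage $j$ consists of $Y_1\cup\dots\cup Y_{j-1}$ and the following further elements.
\begin{itemize}
\item For $a\in A_j$: the bundles of $Y_j$ indexed by $E_a$, the switches $s_{j,x}$ with $a\in\alpha_x$, and all of $Z_j$.
\item For $i\in B_j$: all of $Y_j$, the switches $s$ of stage $j$ with $i\in\beta(s)$, and a part of $Z_j$. This part is $\{z_1,\dots,z_{r+e}\}\cup\{t_r\}$ for $i=(r,e)$, and $\{z_1,\dots,z_b\}$ for $i=*$.
\end{itemize}

\item \emph{The effect of one switch.}
Let $s=s_{j,x}$ and $p=|Y_1|+\dots+|Y_{j-1}|+bx$. We claim that, whatever the other bits are, changing the bit $e_r$ of $s$ changes $P_\sigma$ by an odd multiple of $2^{p+r}$.

Deleting $s$ from $V$ and from all sets gives a family that does not depend on the setting of $s$. The sum $P_\sigma(\F)$ equals the intersection sum of that family plus
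\[
\sum_{I:\ s\in F_I}\sigma^{|I|}\,2^{|F_I\setminus\{s\}|}.
\]
No set of an earlier stage contains $s$. So here $I=\alpha\cup\gamma\cup J$, where $\alpha\subseteq\alpha_x$, $\gamma\subseteq\beta(s)$, and $J$ consists of indices of later stages. The possible $J$ do not depend on the setting. Every set of a later stage contains $Y_1\cup\dots\cup Y_j$ and misses $Z_j$.

If $\alpha\ne\alpha_x$, then $F_I$ contains $Y_1\cup\dots\cup Y_{j-1}$ and at least $x+1$ bundles of $Y_j$. The corresponding term is a multiple of $2^{p+b}$.

Now let $\alpha=\alpha_x$. The addresses are nonempty and incomparable, so $F_I\cap Y_{j+1}=\{s\}$, and $F_I\setminus\{s\}$ has exactly $p$ elements outside $Z_j$. If $J\ne\emptyset$, the term is $\sigma^{|I|}2^p$. The total of these terms does not depend on the setting, because $|\beta(s)|=b+1$ always.

The terms with $\alpha=\alpha_x$ and $J=\emptyset$ add up to
\[
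\sigma^{|\alpha_x|}\,2^p\sum_{\gamma\subseteq\beta(s)}\sigma^{|\gamma|}\,2^{|F_\gamma\cap Z_j|}.
\]
The two terms with $\gamma\subseteq\{*\}$ are constant. Group the others by the least $r$ with $(r,e_r)\in\gamma$. In such a group, $F_\gamma\cap Z_j$ consists of $z_1,\dots,z_{r+e_r}$, together with $t_r$ exactly when $|\gamma|=1$. There are $b-r$ further indices that $\gamma$ may contain. So the group contributes
\[
\sigma\,2^{r+e_r}\bigl(1+(1+\sigma)^{b-r}\bigr)
\]
to the inner sum. The last factor is odd, and only this group depends on $e_r$. This proves the claim.

\item \emph{The residue.}
As $j$, $x$ and $r$ vary, $p+r$ takes each value from $0$ to $b(R-R_h)-1$ once. Choose the bits in increasing order of $p+r$. By the claim, each choice can make one more binary digit of $P_\sigma-N$ zero and leaves the lower digits unchanged.

\item \emph{The size of $P_{+1}$.}
Let the earliest stage that meets a nonempty $I$ be $h-y$. There are at most $2^{(y+1)w_1}$ such sets $I$. If $y\ge1$, then $F_I$ misses $Y_{h-y+2}\cup\dots\cup Y_{h+1}$, which has $bR_{h-y+1}\ge2^y$ elements. So for every $y\ge0$ these sets contribute at most $2^{|V|+(y+1)w_1-2^y+1}$. The maximum of $(y+1)w_1-2^y$ over $y\ge0$ is $O(w_1\log w_1)$.\qedhere
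\end{enumerate}
\end{proof}

Since $u(\F)=2^{|V|}-P_{-1}(\F)$, the proposition also prescribes $u(\F)$ modulo $2^{b(R-R_h)}$.

\subsection{From Digits to Lattices}

For the few remaining digits we use a standard fact (see~\cite{RT}): every $N\ge1$ is the number of down-sets of a poset with at most $2\log N$ elements. Indeed, a new isolated element doubles the number, and a new greatest element adds one.

\begin{theorem}\label{t:con}
Let $N\to\infty$ and $n=\lceil\log N\rceil$. Then
\begin{enumerate}
\item $N\in T_m$ for some $m\le n+(1/2+o(1))\lambda(n)$;
\item $N\in S_m$ for some $m\le n+(1/4+o(1))\lambda(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $L=\log n$ and $\lambda=\lambda(n)$, and take
\[
q=\Bigl\lceil\frac{L}{\log L}\Bigr\rceil,\qquad b=2q,\qquad
\Delta=\Bigl\lceil\frac{L^2}{(\log L)^{3/2}}\Bigr\rceil,\qquad
R=\Bigl\lfloor\frac{n-\Delta}{b}\Bigr\rfloor .
\]
Let $h$ be least with $R_h=1$. Then $\log q\sim\log L$ and $h\sim L/\log L$. Hence $bh=o(\Delta)$, $L\log L=o(\Delta)$ and $\Delta=o(\lambda)$. Put $k_0=b(R-1)$. For large $N$,
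\[
n-2\Delta\le k_0\le bR+2bh\le n-\Delta/2 .
\]
We have $w_j\le L-(j-1)\log q+O(b)$. With $h'=\lfloor(1-1/\sqrt2)h\rfloor$, summing this arithmetic progression gives
\begin{equation}\label{eq:halves}
\sum_{j\le h'}w_j\le(1/4+o(1))\lambda,\qquad
\sum_{h'<j\le h}w_j\le(1/4+o(1))\lambda .
\end{equation}

\begin{enumerate}
\item
Proposition~\ref{p:digits} gives $\F=(F_i)_{i\in W}$ with $P_{+1}(\F)\equiv N\pmod{2^{k_0}}$ and
\[
P_{+1}(\F)\le2^{n-\Delta/2+O(L\log L)}\le N.
\]
So $N=P_{+1}(\F)+\Phi\,2^{k_0}$ for an integer $\Phi$ with $0\le\Phi<2^{2\Delta}$.

Take the poset on $V\cup W$ with $P_{+1}(\F)$ down-sets, and a poset $Q$ with $\Phi+1$ down-sets and at most $4\Delta$ elements. Choose $V_0\subseteq V$ of size $k_0$, and place all of $Q$ below every element of $W\cup(V\setminus V_0)$. There are $P_{+1}(\F)$ down-sets that contain $Q$ and $\Phi\,2^{k_0}$ that do not. The new poset has at most $n+|W|+4\Delta$ elements, and~\eqref{eq:halves} bounds $|W|$.

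\item
Put $k_1=b(R-R_{h'})$. Proposition~\ref{p:digits} with parameters $R$ and $h'$ gives a family $\F_1$ with $u(\F_1)\equiv N\pmod{2^{k_1}}$. With parameters $R_{h'}$ and $h-h'$ it gives a family $\F'$ with
\[
u(\F')\equiv\frac{N-u(\F_1)}{2^{k_1}}\pmod{2^{k_0-k_1}}.
\]
Add the same $k_1$ new elements to every member of $\F'$. This multiplies $u$ by $2^{k_1}$, so the resulting family $\F_2$ satisfies $u(\F_1)+u(\F_2)\equiv N\pmod{2^{k_0}}$. Since $\lceil R_{h'}/q^j\rceil=R_{h'+j}$, the two sums in~\eqref{eq:halves} bound $|\F_1|$ and $|\F_2|$.

Put $k=n-3$, so that $4\cdot2^k<N\le8\cdot2^k$. Both ground sets have at most $k$ elements, and we embed them in one $k$-element set. The remainder
\[
N-2^k-u(\F_1)-u(\F_2)
\]
is a positive multiple of $2^{k_0}$ and is at most $7\cdot2^k$. It is therefore a sum of at most $2\Delta+7$ powers $2^i$ with $i\le k$. Each such power is $u(\F_j)$ for a family $\F_j$, $j\ge3$, consisting of one set. Lemma~\ref{l:sum} with $p=1$ now gives a graph with $c(H)=N$ and at most $n+(1/4+o(1))\lambda$ vertices on each side.\qedhere
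\end{enumerate}
\end{proof}

It is shown in~\cite{CGM} that a monotone formula in disjunctive normal form (DNF) with $O(\sqrt{\log N}\log\log N)$ terms can have exactly $N$ satisfying assignments. Proposition~\ref{p:digits} makes this bound polynomial in $\log\log N$.

\begin{corollary}
As $N\to\infty$, there is a monotone DNF with exactly $N$ satisfying assignments and at most $(1/2+o(1))(\log\log N)^2/\log\log\log N$ terms.
\end{corollary}
\begin{proof}
The formula $\bigvee_i\bigwedge_{v\notin F_i}x_v$ has $u(\F)$ satisfying assignments. With the parameters above, choose $\F$ with $u(\F)\equiv N+1\pmod{2^{k_0}}$. Then $N'=N+1-u(\F)$ is positive and has at most $2\Delta+1$ binary ones. The binary expansions of $0,\dots,N'-1$, read as sets, form a down-closed family with at most that many maximal members. Add these members to $\F$ on a disjoint ground set, as in~\cite{CGM}. Only the empty set is counted twice, so the new value of $u$ is $N$.
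\end{proof}

\section{Limits on the Reachable Sizes}\label{s:up}

\textit{Why can the same special rows and columns not serve all the digits?} We show that every range of leading digits needs its own vertices, whose degrees match that range. Throughout this section $n$ is large, $L=\log n$ and $\lambda=\lambda(n)$.

\subsection{Contexts with Many Concepts}

Let $\tau(H)$ be the least number of vertices whose deletion leaves a graph of maximum degree at most one. The next lemma is a form of the stability theorem of Kahn and Park~\cite{KP}; see also Palmer and Patk\'os~\cite{PP}. We include the branching proof of the form we need.

\begin{lemma}\label{l:stab}
A bipartite graph $H$ with $\nu$ vertices satisfies $c(H)\le2^{\nu/2-\tau(H)/200}$.
\end{lemma}
\begin{proof}
Denote the bound by $B(H)$ and put $y=0.71$. Deleting a vertex lowers $\tau$ by at most one, and $2^{-1/2+1/200}<y$. Hence $B(H-X)\le y^{|X|}B(H)$ for every vertex set $X$.

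We use induction on $\nu$, the empty graph being trivial. A component with at most two vertices can be removed: this does not change $\tau$, and it divides $c$ by $1$ for a single vertex and by $2$ for an edge. Three cases remain.
\begin{enumerate}
\item Some vertex has degree at least three. Then~\eqref{eq:branch} gives $c(H)\le(y+y^4)B(H)$.
\item Some component is a path with at least three vertices. Every maximal independent set contains a given end of the path or its neighbour. So $c(H)\le(y^2+y^3)B(H)$.
\item Some component is a cycle, necessarily of length at least four. Apply~\eqref{eq:branch} to one of its vertices, and the previous case to the remaining path. This gives $c(H)\le(2y^3+y^4)B(H)$.
\end{enumerate}
All three factors are less than one.
\end{proof}

\subsection{Information in the Leading Digits}

We call a vertex \emph{heavy} if its degree exceeds $L^3$.

\begin{proposition}\label{p:few}
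Fix $\varepsilon>0$. Consider the bipartite graphs $H$ with $n$ vertices on each side, with $c(H)\ge2^{n-L^2}$, and with at most $(1/2-\varepsilon)\lambda$ heavy vertices. For large $n$, these graphs give at most $2^{n-L^2}$ distinct values $c(H)$.
\end{proposition}
\begin{proof}
Put $w=\lceil200L^2\rceil$. By Lemma~\ref{l:stab}, each such $H$ has a set $U$ of at most $w$ vertices such that the components of $H-U$ are single vertices and single edges. Call these components \emph{cells}. Vertices outside $U$ have degree at most $w+1$, so $U$ contains every heavy vertex. All degrees below are taken in $H$.

Call an integer $\ell$ with $L^6\le\ell\le n$ \emph{cheap} if the vertices of $U$ of degree at most $\ell$ can be split into sets $U_1$ and $U_2$ with
\[
|U_1|\le\log\ell-2\log L,\qquad \sum_{v\in U_2}\deg v\le\frac{\ell}{(\log L)^2}.
\]

\begin{enumerate}
\item \emph{Graphs with a cheap integer give few values.}
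Fix $\ell$ and suppose that it is cheap for $H$. Let $H_\ell$ be obtained by deleting the vertices of degree greater than $\ell$. We count the possible $H_\ell$ up to isomorphism.

The graph on $U_1\cup U_2$, with its sides and its splitting, can be chosen in $2^{O(L^4)}$ ways.

The \emph{class} of a cell records its neighbours in $U_1$, and whether it is an edge, a left vertex or a right vertex. As $H$ is bipartite, this determines all edges between the cell and $U_1$. There are at most $3\ell/L^2$ classes. For each class record the number of its cells, and the number of those with a neighbour in $U_2$. This can be done in at most $(n+1)^{6\ell/L^2}=2^{O(\ell/L)}$ ways.

At most $E=\lfloor\ell/(\log L)^2\rfloor$ cells have a neighbour in $U_2$. Number them in the order of their classes. Their adjacencies to $U_2$ are given by a $w\times E$ matrix of zeros and ones with at most $E$ ones. The number of such matrices is at most
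\[
\sum_{i\le E}\binom{wE}{i}\le(\mathrm{e}w)^E=2^{O(\ell/\log L)}.
\]

These data determine $H_\ell$. Since $\ell\ge L^6$, there are at most $2^{\ell/2}$ possible values of $c(H_\ell)$ when $n$ is large. By~\eqref{eq:delete}, $0\le c(H)-c(H_\ell)\le w2^{n-\ell}$. Summing over $\ell$, the number of values $c(H)$ is at most
\[
\sum_{L^6\le\ell\le n}2^{\ell/2}\bigl(w2^{n-\ell}+1\bigr)\le2wn\,2^{n-L^6/2}\le2^{n-L^2}.
\]

\item \emph{Every graph considered has a cheap integer.}
Suppose that $H$ has none. Let $m_1\ge\dots\ge m_t$ be the degrees of its heavy vertices, and put $m_j=0$ for $j>t$. Define
\[
i(\ell)=|\{j\mid m_j>\ell\}|,\qquad y(\ell)=\log\ell-2\log L,\qquad \kappa=\log\bigl(8L(\log L)^2\bigr).
\]

Take an integer $\ell$ with $L^6\le\ell\le n$, and write $i=i(\ell)$ and $y=y(\ell)$. Put into $U_1$ the heavy vertices numbered $i+1,\dots,i+\lfloor y\rfloor$, as far as they exist. The vertices of $U$ that are not heavy have total degree at most $wL^3\le\ell/(2(\log L)^2)$. Since $\ell$ is not cheap,
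\[
\sum_{x\ge0}m_{i+\lfloor y\rfloor+1+x}>\frac{\ell}{2(\log L)^2}.
\]
We have $\sum_{x\ge0}2^{-x/L}\le2L$, so some integer $x\ge0$ satisfies
\[
m:=m_{i+\lfloor y\rfloor+1+x}>\frac{\ell\,2^{-x/L}}{4L(\log L)^2}.
\]
In particular, $m$ is the degree of a heavy vertex. Put $\ell'=m-1$, so that $m/2\le\ell'<\ell$. Then
\[
i(\ell')\ge i+y+x,\qquad y-y(\ell')\le\kappa+x/L .
\]
Using $0<y\le L$ and $\kappa\ge1$, we obtain
\[
y^2-y(\ell')^2\le2y\bigl(y-y(\ell')\bigr)\le2\kappa(y+x).
\]
Hence $i(\ell)+y(\ell)^2/(2\kappa)$ does not decrease when $\ell$ is replaced by $\ell'$.

Start at $\ell=n$ and repeat this replacement until $\ell<L^6$. The final $\ell$ exceeds $L^3-1$, so $0<y(\ell)<4\log L$. It follows that
\[
t\ge\frac{(L-2\log L)^2-(4\log L)^2}{2\kappa}=(1/2-o(1))\lambda,
\]
contrary to the assumption on heavy vertices.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the Main Theorem}

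The difference between the two kinds of projection lies in the number of heavy vertices they can afford.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $0<\varepsilon<1/4$.
\begin{enumerate}
\item \emph{Lower bounds.}
The function $\lambda$ is eventually increasing. So Theorem~\ref{t:con} gives a constant $N_\varepsilon$ such that, for large $n$, every $N$ with $N_\varepsilon\le N\le2^{n-(1/4+\varepsilon)\lambda}$ lies in $S_n$. The same holds for $T_n$ with $1/2$ in place of $1/4$. The numbers $N<N_\varepsilon$ lie in $T_n$ as soon as $n\ge2\log N_\varepsilon$.

\item \emph{Upper bound for $S_n$.}
Let $d=(1/4-\varepsilon)\lambda$, and let $H$ have $n$ vertices on each side and $c(H)\ge2^{n-d}$. Suppose that one side has $t$ heavy vertices. Deleting them and using~\eqref{eq:delete} gives
\[
2^{n-d}\le2^{n-t}+n2^{n-L^3}\le2^{n-t}+2^{n-d-1}.
\]
So $t\le d+1$, and $H$ has at most $2d+2\le(1/2-\varepsilon)\lambda$ heavy vertices in all. Proposition~\ref{p:few} yields
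\[
|S_n|\le2^{n-d}+2^{n-L^2}\le2^{n-d+1}.
\]

\item \emph{Upper bound for $T_n$.}
Let $d=(1/2-2\varepsilon)\lambda$, and consider a topology on a subset of $[n]$ with at least $2^{n-d}$ open sets. Form $H$ on two copies of $[n]$. Join the left copy of a point $x$ to the right copy of $y$ when $y$ lies in the minimal neighbourhood of $x$. Then $c(H)$ is the number of open sets.

If the left copy of $x$ is heavy, at most $2^{n-L^3}$ open sets contain $x$. If the right copy of $y$ is heavy, at most $2^{n-L^3}$ open sets omit $y$. Thus at least
\[
2^{n-d}-2n\,2^{n-L^3}\ge2^{n-d-1}
\]
open sets omit every point of the first kind and contain every point of the second kind. In particular, no point is of both kinds. If there are $t$ heavy vertices in all, these open sets agree on $t$ points, so $t\le d+1\le(1/2-\varepsilon)\lambda$. Proposition~\ref{p:few} yields $|T_n|\le2^{n-d+1}$.\qedhere
\end{enumerate}
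\end{proof}

It follows that Theorem~\ref{t:con} is sharp for typical sizes.

\begin{corollary}
Fix $\varepsilon>0$. For all $N$ outside a set of density zero, the following hold.
\begin{enumerate}
\item The least $m$ for which some $m\times m$ context has exactly $N$ concepts differs from $\log N+\frac14\lambda(\log N)$ by at most $\varepsilon\lambda(\log N)$.
\item The least number of points of a topology with exactly $N$ open sets differs from $\log N+\frac12\lambda(\log N)$ by at most $\varepsilon\lambda(\log N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{t:con}. For $m=\lfloor k+(1/4-\varepsilon/2)\lambda(k)\rfloor$, Theorem~\ref{t:main} gives $|S_m|=o(2^k)$. So almost all $N$ between $2^k$ and $2^{k+1}$ lie outside $S_m$. The argument for $T_m$ is the same.
\end{proof}

\section{Conclusion}\label{s:end}

We have determined, up to a factor $2^{o(\lambda(n))}$, how many lattice sizes the projections of the Boolean pattern structure reach without adding attributes, and where the first missing size lies. The loss in the exponent is asymptotically $\lambda(n)/4$ for o-projections and $\lambda(n)/2$ for meet-preserving projections. These are also the answers, to the same precision, for row spaces of Boolean matrices and for finite topologies.

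The estimates are asymptotic, and they do not describe $S_n$ or $T_n$ for a given small $n$. Two questions seem natural. The first is the complexity of deciding whether $N\in S_n$ when $N$ is written in binary. The second concerns other pattern structures. The upper bound on $|S_n|$ applies to all o-projected structures with at most $n$ objects and $n$ attributes, but our construction uses the Boolean one. It would be useful to know which sizes can be reached from a given interval or sequential pattern structure.

\end{document}
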